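# On Transferring Fuzzy $K$-Means Coresets Between Fuzzifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for fuzzy $K$-means comes with a guarantee for one fuzzifier $m$. We determine what this guarantee implies for another fuzzifier $m'$, however the coreset was built. First, raising a fuzzifier $m>1$ keeps the error at $O(\epsilon)$, but the guarantee must cover on the order of $K^{(m'-1)/(m-1)}$ means. Second, for fixed $K$ and a guarantee covering $\mathrm{poly}(1/\epsilon)$ means, lowering the fuzzifier turns error $\epsilon$ into $\epsilon^{\rho+o(1)}$, where $\rho=\min\{m'-1,1\}/\min\{m-1,1\}$. For hard $K$-means ($m'=1$) the error becomes $\Theta(1/\log(1/\epsilon))$. Both exponents are optimal. In particular, all fuzzifiers $m\ge2$ are interchangeable with almost no loss of accuracy, and $2$ is the exact threshold for this. Third, arbitrarily accurate coresets for hard $K$-means can misjudge fuzzy costs by the trivial factor $K^{m'-1}$, even on the line.

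## 1 Introduction

The fuzzy $K$-means objective of [Dunn, 1973] and [Bezdek et al., 1984] is a family of objectives, indexed by a fuzzifier $m$. Its first coresets are due to [Blömer et al., 2016]. Their Theorem 5 establishes two guarantees for the same sample, one for the fuzzy cost and one for the hard cost. Does either kind of guarantee imply the other? More generally, if the data have been replaced by a coreset, can we still change the fuzzifier?

### 1.1 Fuzzy Costs and Coresets

For $t_1,\dots,t_K>0$ and $b>0$, let
$$f_b(t)=\Big(\sum_{k=1}^K t_k^{-1/b}\Big)^{-b}\qquad\text{and}\qquad f_0(t)=\min_k t_k .$$
Both functions are set to $0$ if some $t_k=0$. The minimum of $\sum_k r_k^mt_k$ over all memberships $r_k\geq 0$ with $\sum_kr_k=1$ is $f_{m-1}(t)$. Hence the cost of the means $C=(\mu_1,\dots,\mu_K)$ on a finite weighted set $X\subset\mathbb R^D\times\mathbb R_+$ is
$$\phi^{(m)}_X(C)=\sum_{(x,w)\in X}w\,f_{m-1}\big(\|x-\mu_1\|^2,\dots,\|x-\mu_K\|^2\big).$$
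We allow every real $m\ge1$. The case $m=1$ is hard $K$-means.

**Definition 1 (Coreset).** A finite set $S\subset\mathbb R^D\times\mathbb R_+$ is a *$(K,m,\epsilon)$-coreset* of $X$ if $|\phi^{(m)}_S(C)-\phi^{(m)}_X(C)|\le\epsilon\,\phi^{(m)}_X(C)$ for every list $C$ of at most $K$ means in $\mathbb R^D$.

By continuity, it makes no difference whether means may coincide. Throughout, the given coreset has $\epsilon\in(0,1/2]$.

### 1.2 Known Relations Between Objectives

To our knowledge, the only comparison between fuzzifiers used for coresets so far is
$$K^{1-m}\phi^{(1)}_X(C)\le\phi^{(m)}_X(C)\le\phi^{(1)}_X(C),\tag{1}$$
see [Blömer et al., 2016, Lemma 3]. It transfers a coreset with a distortion that does not vanish as $\epsilon\to0$. The strong coresets of [Blömer et al., 2018] are also stated for one fixed $m$.

Coresets serving several hard objectives have been built by [Bachem et al., 2018] for a range of distance exponents and by [Braverman et al., 2019] for ordered clustering. [Jiang and Lou, 2025] reduce coresets with outliers to ordinary coresets. None of these works varies the softness of the clustering, as the power $k$-means algorithm of [Xu and Lange, 2019] does during a single run.

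## 2 Our Contribution

Suppose we know only that $S$ is an $(L,m,\epsilon)$-coreset. The table shows what follows for $K\ge2$ means and fuzzifier $m'$. No bound depends on the dimension, the number of points, or their weights.

| Change of fuzzifier | Sufficient $L$ | Resulting error | Shown to be optimal |
|---|---|---|---|
| $1<m<m'$ | $K^{(m'-1)/(m-1)}\,\mathrm{poly}(1/\epsilon)$ | $2\epsilon$ | exponent of $K$ |
| $2\le m'<m$ | $\mathrm{poly}(1/\epsilon)$ | $\epsilon^{1-o(1)}$ | error exponent |
| $1<m'<2\le m$ | $\mathrm{poly}(1/\epsilon)$ | $\epsilon^{m'-1-o(1)}$ | error exponent |
| $1<m'<m\le2$ | $\mathrm{poly}(1/\epsilon)$ | $\epsilon^{(m'-1)/(m-1)-o(1)}$ | error exponent |
| $1=m'<m$ | $\mathrm{poly}(1/\epsilon)$ | $O(1/\log(1/\epsilon))$ | order of the error |
| $1=m<m'$ | $K$ | factor $(1+\epsilon)K^{m'-1}$ | factor $K^{m'-1}$ |

In the four middle rows, $K$ is treated as a constant. The lower bounds in the last five rows hold however large $L$ is.

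Several of our tools come from other areas. Mixing over positive stable weights is a standard device in extreme value theory; see [Fougères et al., 2009] for its history. Lemma 10 uses the conformal symmetry of Riesz kernels, as in [Lieb, 1983]. Our Fourier argument follows the pattern of deconvolution estimates such as [Fan, 1991]. The lower bounds borrow orthogonal point sets from [Cohen-Addad et al., 2022] and moment matching for $|z|$ as in [Cai and Low, 2011].

Sections 3 and 4 treat raising and lowering the fuzzifier. Section 5 treats coresets for hard $K$-means.

## 3 Raising the Fuzzifier

A guarantee for one fuzzifier covers a whole interval of larger ones, if it holds for enough means.

**Theorem 2.** *Let $1<m<m'$ and $\theta=(m'-1)/(m-1)$. There is a constant $c=c(m,m')$ such that, for $L\ge cK^\theta\epsilon^{-\theta-1}$, every $(L,m,\epsilon)$-coreset is a $(K,m'',2\epsilon)$-coreset for all $m''\in[m,m']$.*

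*Proof.* See Appendix B.1. $\square$

For example, any algorithm that maintains coresets for $m=2$, run with $O(K^2/\epsilon^3)$ means, also maintains them for $K$ means and all fuzzifiers in $[2,3]$. The exponent of $K$ cannot be lowered.

**Theorem 3.** *Let $1<m<m'$. If $L^{m-1}<\epsilon^2(K-1)^{m'-1}/72$, then some $(L,m,\epsilon)$-coreset is not a $(K,m',1/2)$-coreset.*

*Proof.* See Appendix B.2. $\square$

## 4 Lowering the Fuzzifier

Our main result concerns the opposite direction. For $1<m'<m$, let
$$\rho=\frac{\min\{m'-1,1\}}{\min\{m-1,1\}}.$$

**Theorem 4.** *Let $K\in\mathbb N$ and $m>1$.*

1. *For $1<m'<m$ and $0<r<\rho$, there is $c=c(K,m,m',r)$ such that every $(L,m,\epsilon)$-coreset with $L\ge\epsilon^{-c}$ is a $(K,m',c\epsilon^r)$-coreset.*
2. *There is $c=c(K,m)$ such that every $(L,m,\epsilon)$-coreset with $L\ge\epsilon^{-c}$ is a $(K,1,c/\log(1/\epsilon))$-coreset.*

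*Proof.* See Appendix C. $\square$

**Theorem 5.** *Let $m>1$.*

1. *Let $1<m'<m$ and $r>\rho$. For every sufficiently small $\epsilon$ and every $L$, some $(L,m,\epsilon)$-coreset is not a $(2,m',\epsilon^r)$-coreset.*
2. *There is $c=c(m)>0$ such that, for every sufficiently small $\epsilon$ and every $L$, some $(L,m,\epsilon)$-coreset is not a $(2,1,c/\log(1/\epsilon))$-coreset.*

*Proof.* See Appendix D. $\square$

Theorems 2, 4 and 5 together single out the customary choice $m=2$.

**Corollary 6.** *Fix $K\ge2$ and $m,m'>1$. The $(L,m,\epsilon)$-coreset property for sufficiently large $L=L(\epsilon)$ implies the $(K,m',\epsilon^{1-o(1)})$-coreset property if and only if $m'\ge\min\{m,2\}$.*

The threshold arises as follows. View $S-X$ as a signed measure on the vectors of logarithmic squared distances to $C$. Varying the multiplicities of the means reveals its frequency $\xi$, damped by about $e^{-\pi(m-1)\|\xi\|_1/2}$. Adding one suitably random mean reveals it damped by about $e^{-\pi\|\xi\|_1/2}$, whatever $m$ is. The second test is the better one exactly when $m>2$, and Theorem 5 shows that no other test improves the exponent.

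We do not settle the endpoint $r=\rho$, the best dependence of $L$ on $\epsilon$, or the growth of $c$ with $K$. The instances for Theorems 3 and 5 have large dimension, so better bounds may hold for fixed $D$.

## 5 Coresets for Hard $K$-Means

By Theorem 4, accurate fuzzy coresets for enough means are hard coresets. The converse fails as badly as (1) permits.

**Theorem 7.** *Let $m'>1$, $K\ge2$ and $a<K^{m'-1}$. For all $L$ and $\epsilon$, there are a weighted set $X$ on the line, an $(L,1,\epsilon)$-coreset $S$ of $X$, and $K$ means $C$ with $\phi_S^{(m')}(C)> a\,\phi_X^{(m')}(C)$.*

*Proof.* See Appendix E. $\square$

In all our counterexamples, $S$ is a reweighted subset of $X$.

## A Preliminaries

We write $b=m-1$, $b'=m'-1$ and $h=\min\{b,1\}$. We identify weighted sets with measures and put $\sigma=S-X$. Constants hidden by $\lesssim$ never depend on $\epsilon$, $L$, $D$, $X$, $S$ or $C$. We use Stirling's formula in the following form, for fixed $x>0$:
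$$|\Gamma(x+iy)|\asymp(1+|y|)^{x-1/2}e^{-\pi|y|/2}.\tag{2}$$

For $m>1$, repeating a mean has the effect of giving it a weight.

**Lemma 8.** *Let $S$ be an $(L,m,\epsilon)$-coreset with $m>1$. Let $F(x)=(\sum_{k=1}^na_k\|x-\mu_k\|^{-2/b})^{-b}$ with all $a_k\in[1/\Lambda,\Lambda]$. If $L\ge2n\Lambda^2/\epsilon$, then $|\int F\,d\sigma|\lesssim\epsilon\int F\,dX$.*

*Proof.* Take $\mu_k$ with multiplicity $\lceil a_k\Lambda/\epsilon\rceil$. This uses at most $L$ means, and rounding increases each multiplicity by a factor of at most $1+\epsilon$. So the cost of $x$, multiplied by $(\Lambda/\epsilon)^b$, lies between $(1+\epsilon)^{-b}F(x)$ and $F(x)$. Now apply Definition 1. $\square$

**Lemma 9.** *Let $b,U,u_1,\dots,u_n>0$. For $\lambda\in(0,\infty)^n$, let*
$$\Delta(\lambda)=\sum_{J\subseteq[n]}(-1)^{|J|}\Big(U+\sum_{k\in J}\lambda_ku_k\Big)^{-b}.$$
*Then $0\le\Delta(\lambda)\le U^{-b}\min\{1,\;b\min_k\lambda_ku_k/U\}$. If $0<\operatorname{Re}\alpha_k<1$ and $\beta=\sum_k\alpha_k$, then*
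$$\int\Delta(\lambda)\prod_k\lambda_k^{-\alpha_k-1}\,d\lambda=\frac{\Gamma(b+\beta)}{\Gamma(b)}\,U^{-b-\beta}\prod_k\frac{\Gamma(1-\alpha_k)}{\alpha_k}\,u_k^{\alpha_k}.$$

*Proof.* We have
$$\Delta(\lambda)=\frac1{\Gamma(b)}\int_0^\infty s^{b-1}e^{-sU}\prod_k(1-e^{-s\lambda_ku_k})\,ds.$$
The bounds follow from $0\le1-e^{-y}\le\min\{1,y\}$. The identity follows from Fubini's theorem and $\int_0^\infty(1-e^{-\lambda w})\lambda^{-\alpha-1}d\lambda=\Gamma(1-\alpha)w^\alpha/\alpha$. $\square$

The next lemma simulates a mean outside $\mathbb R^D$ by a random weighted mean inside it.

**Lemma 10.** *Let $B$ have the distribution $\mathrm{Beta}(D/2,D/2)$. Then $\mathbb E B^{-1/3}$ is bounded by an absolute constant. Moreover, for every function $\ell(x)=\|x-\mu\|^2+a^2$ there is a random pair $(Y,\omega)\in\mathbb R^D\times(0,1]$ such that $\omega$ is distributed as $B$ and, for each fixed $x$, $\omega\|x-Y\|^2$ is distributed as $B\,\ell(x)$.*

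*Proof.* The moment equals $\frac{\Gamma(D/2-1/3)\Gamma(D)}{\Gamma(D/2)\Gamma(D-1/3)}$. This is finite for each $D\ge1$ and tends to $2^{1/3}$.

If $a=0$, take $Y=\mu$ and $\omega=B$. Otherwise, translate and scale so that $\mu=0$ and $a=1$. The inverse stereographic projection $P$ onto the unit sphere of $\mathbb R^{D+1}$ satisfies
$$\tfrac14\|P(x)-P(y)\|^2=\frac{\|x-y\|^2}{\ell(x)\ell(y)},\qquad\tfrac14\|P(\infty)-P(y)\|^2=\frac1{\ell(y)}.$$
Choose $Y$ so that $P(Y)$ is uniform, and let $\omega=1/\ell(Y)$. A quarter of the squared distance from $P(Y)$ to any fixed point of the sphere is distributed as $B$. $\square$

## B Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

Let $\alpha=1/\theta$. Let $A,A_1,\dots,A_K$ be independent positive stable variables with $\mathbb Ee^{-sA}=e^{-s^\alpha}$. The Laplace transform gives three facts:

- For $u_k\ge0$, the sum $\sum_kA_ku_k$ is distributed as $(\sum_ku_k^\alpha)^\theta A$.
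- For $p>0$, we have $\mathbb EA^{-p}=\Gamma(p)^{-1}\int_0^\infty s^{p-1}e^{-s^\alpha}ds=\Gamma(1+p\theta)/\Gamma(1+p)$.
- For $y>0$, we have $\Pr[A>y]\le\mathbb E[1-e^{-A/y}]/(1-e^{-1})\le2y^{-\alpha}$.

Put
$$\eta=\epsilon/8,\qquad\kappa=\mathbb EA^{-b},\qquad\Lambda=(2K/\eta)^\theta,\qquad M=\frac{b\,\mathbb EA^{-b-1}}{\kappa\eta}.$$
The event $\mathcal E=\{\sum_kA_k\le\Lambda\}$ has probability at least $1-2K\Lambda^{-\alpha}=1-\eta$.

Fix $C=(\mu_1,\dots,\mu_K)$; shorter lists are treated in the same way. Let $\tilde C$ contain $\mu_k$ with multiplicity $\lceil MA_k\rceil$. On $\mathcal E$, this list has at most $M\Lambda+K\le cK^\theta\epsilon^{-\theta-1}$ means. Define
$$\psi(x)=\kappa^{-1}M^b\,\mathbb E\big[\mathbf 1_{\mathcal E}\,\phi^{(m)}_{\{x\}}(\tilde C)\big].$$
This is a nonnegative combination of costs that $S$ preserves, so $|\int\psi\,d\sigma|\le\epsilon\int\psi\,dX$. We claim that
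$$(1-2\eta)\,\phi^{(m')}_{\{x\}}(C)\le\psi(x)\le\phi^{(m')}_{\{x\}}(C).\tag{3}$$

For $x\in C$ all terms vanish. Otherwise, let $u_k=\|x-\mu_k\|^{-2/b}$ and scale so that $\phi^{(m')}_{\{x\}}(C)=1$. This means $\sum_ku_k^\alpha=1$. Hence $\sum_ku_k\le1$, and $W=\sum_kA_ku_k$ is distributed as $A$. Moreover,
$$W^{-b}\ \ge\ M^b\phi^{(m)}_{\{x\}}(\tilde C)\ \ge\ (W+1/M)^{-b}\ \ge\ W^{-b}-\frac bMW^{-b-1}.$$
This gives the upper bound in (3). Both $\mathbf 1_{\mathcal E}$ and $W^{-b}$ are nonincreasing in each of the independent variables $A_k$. By Harris's inequality they are nonnegatively correlated, so $\mathbb E[\mathbf 1_{\mathcal E}W^{-b}]\ge(1-\eta)\kappa$. The choice of $M$ now gives the lower bound.

By (3), the cost $\phi_S^{(m')}(C)$ lies between $(1-\epsilon)(1-\epsilon/4)$ and $(1+\epsilon)/(1-\epsilon/4)$ times $\phi_X^{(m')}(C)$. Both factors are within $2\epsilon$ of $1$. Finally, the constant in the bound on $M\Lambda+K$ is continuous in $\theta\ge1$. So a single $c$ serves all $m''\in[m,m']$. $\square$

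### B.2 Proof of Theorem 3

Let $e_0,\dots,e_{2L}$ be orthonormal, let $\delta^2=\epsilon^2L^{-b}/18$, and let $z$ be large. The set $X$ consists of $e_1,\dots,e_{2L}$ with weight $1/(2L)$ each, and of $ze_0$ and $(z+\delta)e_0$ with weight $1$ each. We obtain $S$ by moving the last point to $ze_0$.

Let $|C|\le L$. A hard cluster of $j$ orthonormal vectors has unweighted cost at least $j-1$. Hence $\phi^{(1)}_X(C)\ge1/2$, and (1) gives $\phi^{(m)}_X(C)\ge L^{-b}/2$. For fixed memberships, $x\mapsto(\sum_kr_k^m\|x-\mu_k\|^2)^{1/2}$ is $1$-Lipschitz. So is the minimum of these functions. Therefore
$$\Big|\phi^{(m)}_S(C)^{1/2}-\phi^{(m)}_X(C)^{1/2}\Big|\le\delta\le\frac\epsilon3\,\phi^{(m)}_X(C)^{1/2},$$
and $S$ is an $(L,m,\epsilon)$-coreset.

Now let $C$ consist of $ze_0$ and $K-1$ copies of the origin. Then $\phi^{(m')}_S(C)\le(K-1)^{-b'}<\delta^2/4$. The cost of $(z+\delta)e_0$ tends to $\delta^2$ as $z\to\infty$, so $\phi^{(m')}_X(C)\ge\delta^2/2$ for large $z$. $\square$

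## C Proof of Theorem 4

### C.1 Preliminaries

Fix $\beta\in(0,1/6]$, to be chosen later, and let $\gamma=\beta/b$. Hidden constants may depend on $K,m,m',\beta$ and the auxiliary parameters chosen below. Every application of Lemma 8 involves at most $K+1$ means and $\Lambda=\epsilon^{-O(1)}$. So it is justified by $L\ge\epsilon^{-c}$ for large enough $c$.

Fix $C=(\mu_1,\dots,\mu_K)$; again, shorter lists are treated in the same way. Points of $C$ have cost zero in every solution that we use, so we omit them from all integrals. For the other points $x$, let
$$t_k=\|x-\mu_k\|^2,\qquad u_k=t_k^{-1/b},\qquad U=\sum_{k=1}^Ku_k,\qquad f=U^{-b}.$$
Write $\phi=\int f\,dX=\phi^{(m)}_X(C)$. Then
$$f\le\min_kt_k,\qquad\int f\,d|\sigma|\le3\phi,\qquad\phi\le K^{b'}\phi^{(m')}_X(C).\tag{4}$$
Our task is to bound $|\int f_{b'}(t)\,d\sigma|$ in terms of $\phi$.

For nonempty $I\subseteq[K]$, put $n=|I|$ and $H_I=\{\xi\in\mathbb R^I:\sum_k\xi_k=0\}$. Define
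$$w_I=f^{1+\gamma}\prod_{k\in I}t_k^{-\gamma/n},\qquad M_I(\xi)=\int w_I\prod_{k\in I}t_k^{i\xi_k}\,d\sigma\quad(\xi\in H_I).$$
By (4), we have $0<w_I\le f$ and $|M_I(\xi)|\le3\phi$.

### C.2 What the Coreset Controls

**Claim 11.** $|M_I(\xi)|\lesssim\epsilon^{1-3\beta}(1+\|\xi\|_1)^K\,e^{\pi h\|\xi\|_1/2}\,\phi$.

*Proof for $b\le1$.* For each $x$, form the function $\Delta(\lambda)$ of Lemma 9 from $U$ and $(u_k)_{k\in I}$. Let $Q(\lambda)=|\int\Delta(\lambda)\,d\sigma|$. Since $u_k\le U$, Lemma 9 and (4) give
$$Q(\lambda)\lesssim\phi\min\{1,\min_k\lambda_k\}.$$
Each term of $\Delta$ is, up to sign, a weighted cost bounded by $f$. So Lemma 8 also gives $Q(\lambda)\lesssim\epsilon\phi$ on the box $(0,\epsilon^{-K/\beta}]^I$.

Let $\Pi(\lambda)=\prod_{k\in I}\min\{1,\lambda_k\}^{2\beta/n}$. The two bounds imply $Q\lesssim\epsilon^{1-2\beta}\phi\,\Pi$ on the box and $Q\lesssim\phi\,\Pi$ everywhere. The integral of $\Pi(\lambda)\prod_k\lambda_k^{-\beta/n-1}$ is finite, and its part outside the box is $O(\epsilon)$. Hence
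$$\int Q(\lambda)\prod_{k\in I}\lambda_k^{-\beta/n-1}\,d\lambda\lesssim\epsilon^{1-2\beta}\phi.$$
Apply the identity of Lemma 9 with $\alpha_k=\beta/n-ib\xi_k$. Since $U^{-b-\beta}=f^{1+\gamma}$ and $u_k^{\alpha_k}=t_k^{-\gamma/n+i\xi_k}$, we obtain
$$|M_I(\xi)|\lesssim\epsilon^{1-2\beta}\phi\prod_{k\in I}\frac{|\alpha_k|}{|\Gamma(1-\alpha_k)|}.$$
The claim follows from (2). $\square$

*Proof for $b>1$.* Let $p$ be a probability vector on $I$, and let $\ell=\sum_kp_kt_k$. With $\mu=\sum_kp_k\mu_k$, we have
$$\ell(x)=\|x-\mu\|^2+\sum_kp_k\|\mu_k-\mu\|^2 .$$
Take $(Y,\omega)$ from Lemma 10. For $\lambda>0$, put
$$Z=(\omega\|x-Y\|^2)^{-1/b},\qquad\Delta(\lambda)=U^{-b}-(U+\lambda Z)^{-b},\qquad Q(\lambda)=\mathbb E\,\Big|\int\Delta(\lambda)\,d\sigma\Big|.$$
Since $\ell^{-1/b}\le U$ and $b>1$, we have $\mathbb E(Z/U)^{1/3}\le\mathbb EB^{-1/3}\lesssim1$. Lemma 9 and (4) therefore give
$$Q(\lambda)\lesssim\phi\min\{1,\lambda^{1/3}\}.$$

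Next, let $\epsilon^3\le\lambda\le\epsilon^{-1/\beta}$. The function $(U+\lambda Z)^{-b}\le f$ is the cost of $C$ together with the mean $Y$ of weight $\lambda\omega^{-1/b}$. If $\omega\ge\epsilon^3$, Lemma 8 gives $|\int\Delta\,d\sigma|\lesssim\epsilon\phi$. Otherwise we use $|\int\Delta\,d\sigma|\le3\phi$ and $\Pr[\omega<\epsilon^3]\le\epsilon\,\mathbb EB^{-1/3}$. So $Q(\lambda)\lesssim\epsilon\phi$ in this range.

Splitting the integral at $\epsilon^3$ and $\epsilon^{-1/\beta}$ yields
$$\int_0^\infty Q(\lambda)\lambda^{-\beta-1}d\lambda\lesssim\epsilon^{1-3\beta}\phi.$$
By Lemma 10, $\mathbb EZ^\beta=\ell^{-\gamma}\,\mathbb EB^{-\gamma}$. The last factor is finite, at least $1$, and independent of $x$. So the one-variable case of Lemma 9 gives, uniformly in $p$,
$$\Big|\int f^{1+\gamma}\Big(\sum_{k\in I}p_kt_k\Big)^{-\gamma}d\sigma\Big|\lesssim\epsilon^{1-3\beta}\phi.\tag{5}$$

For $n=1$ this is the claim. For $n\geq2$, let $a_k=\gamma/n-i\xi_k$, so that $\sum_ka_k=\gamma$. The Dirichlet integral over the probability simplex (Feynman's parametrization) states that
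$$\prod_{k\in I}t_k^{-a_k}=\frac{\Gamma(\gamma)}{\prod_k\Gamma(a_k)}\int\Big(\sum_kp_kt_k\Big)^{-\gamma}\prod_kp_k^{a_k-1}\,dp.$$
Since $\prod_kp_k^{\gamma/n-1}$ is integrable, (5) implies $|M_I(\xi)|\lesssim\epsilon^{1-3\beta}\phi/\prod_k|\Gamma(a_k)|$. The claim follows from (2). $\square$

### C.3 Decomposing the Target Cost

The ratio $f_{b'}(t)/f$ does not decay when one mean is far away. We remove this obstacle to Fourier inversion by inclusion and exclusion.

Use the variables $v_k=\log t_k$. Let $g_\emptyset=0$, and for nonempty $J,I\subseteq[K]$ let
$$g_J(v)=f_{b'}\big((t_j)_{j\in J}\big)\Big(\sum_{j\in J}t_j^{-1/b}\Big)^{b+\beta},\qquad G_I(v)=\prod_{k\in I}t_k^{\gamma/n}\sum_{J\subseteq I}(-1)^{|I\setminus J|}g_J(v).$$
Each $g_J$ is homogeneous of degree $-\gamma$ in $t$. So $G_I$ is unchanged when a constant is added to all $v_k$. Since $f_{b'}(t)=f^{1+\gamma}g_{[K]}(v)$, Möbius inversion gives
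$$f_{b'}(t)=\sum_{\emptyset\ne I\subseteq[K]}w_I\,G_I(v).\tag{6}$$
Let $V(v)=\max_{k\in I}v_k-\min_{k\in I}v_k$. This is a norm on $H_I$.

**Claim 12.** *If $b'>0$, then $G_I$ is holomorphic where $\|\operatorname{Im}v\|_\infty<\pi b'/2$. For each $s<\pi b'$, it satisfies $|G_I(v)|\lesssim e^{-\gamma V(\operatorname{Re}v)/n}$ whenever $\|\operatorname{Im}v\|_\infty\le s/2$. If $b'=0$, this bound holds for real $v$, and $G_I$ is Lipschitz.*

*Proof.* Let $b'>0$. On the stated domain, all the numbers $e^{-v_j/b'}$ and $e^{-v_j/b}$ have positive real part, because $b'<b$. So principal powers extend each $g_J$ holomorphically.

Let $\|\operatorname{Im}v\|_\infty\le s/2$. Normalize $\min_j\operatorname{Re}v_j=0$, and choose $k$ with $\operatorname{Re}v_k=V$ maximal. Pair each $J\subseteq I\setminus\{k\}$ with $J\cup\{k\}$. For $J=\emptyset$, the difference has modulus $|g_{\{k\}}|=e^{-\gamma V}$.

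For $J\ne\emptyset$, let $y=\min_{j\in J}\operatorname{Re}v_j$. For $d\in\{b',b\}$ and $\tau\in[0,1]$, all terms of
$$\sum_{j\in J}e^{-v_j/d}+\tau e^{-v_k/d}$$
lie in the sector $|\arg|\le s/(2b')<\pi/2$. So this sum has modulus $\asymp e^{-y/d}$. Its logarithmic derivative in $\tau$ is $O(e^{-(V-y)/b})$. Integrating over $\tau$ and using $\gamma\le1/b$, we get
$$|g_{J\cup\{k\}}-g_J|\lesssim e^{-\gamma y}e^{-(V-y)/b}\le e^{-\gamma V}.\tag{7}$$
The prefactor of $G_I$ has modulus at most $e^{\gamma V(n-1)/n}$. This proves the bound.

Now let $b'=0$ and let $v$ be real. On the closed convex region where $v_k$ is maximal, a nonempty $J\not\ni k$ satisfies
$$g_{J\cup\{k\}}-g_J=(b+\beta)\Big(\min_{j\in J}t_j\Big)u_k\int_0^1\Big(\sum_{j\in J}u_j+\tau u_k\Big)^{b+\beta-1}d\tau.$$
This gives (7) again. It also shows that the difference is positive and that its logarithm is Lipschitz in $v$. On this region, $G_I$ is thus a signed sum of bounded positive functions with Lipschitz logarithms, so it is Lipschitz. The $n$ regions cover $\mathbb R^I$ and $G_I$ is continuous. Hence it is Lipschitz everywhere. $\square$

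### C.4 Analysis

By (4) and (6), it suffices to bound each $\int w_IG_I\,d\sigma$. For $n=1$ we have $G_I=1$, and Claim 11 applies directly. For $n\ge2$, let $\hat G_I(\xi)=\int_{H_I}G_I(v)e^{-i\langle\xi,v\rangle}dv$.

*Part 1.* Choose $\tau\in(r,\rho)$, and then $\beta$ so small that $\tau(1-3\beta)\ge r$. Since $\rho h\le b'$, we can choose $s$ with $\pi\tau h<s<\pi b'$.

By Claim 12, we may shift the contour in $\hat G_I(\xi)$ to $\operatorname{Im}v_k=-(s/2)\operatorname{sgn}\xi_k$. This shift need not lie in $H_I$, which is harmless because the integrand is invariant under adding constant vectors. We obtain $|\hat G_I(\xi)|\lesssim e^{-s\|\xi\|_1/2}$. Fourier inversion gives
$$\int w_IG_I\,d\sigma=(2\pi)^{1-n}\int_{H_I}\hat G_I(\xi)M_I(\xi)\,d\xi.\tag{8}$$
Take the geometric mean of Claim 11, with weight $\tau$, and of $|M_I|\le3\phi$, with weight $1-\tau$. This bounds (8) by a constant times
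$$\epsilon^{\tau(1-3\beta)}\phi\int_{H_I}(1+\|\xi\|_1)^Ke^{-(s-\pi\tau h)\|\xi\|_1/2}\,d\xi\ \lesssim\ \epsilon^r\phi.$$

*Part 2.* Let $\beta=1/6$ and $R=\frac14\log(1/\epsilon)$. Fix a Schwartz function $\Phi$ on $H_I$ with integral $1$ whose Fourier transform is supported in $\|\xi\|_1\le1$. Let $\tilde G$ be the convolution of $G_I$ with $R^{n-1}\Phi(R\,\cdot)$.

Since $G_I$ is Lipschitz, $\|G_I-\tilde G\|_\infty\lesssim1/R$. So replacing $G_I$ by $\tilde G$ changes $\int w_IG_I\,d\sigma$ by $O(\phi/R)$. Since $G_I$ is integrable, the Fourier transform of $\tilde G$ is $O(1)$, and it vanishes for $\|\xi\|_1>R$. Formula (8) for $\tilde G$ and Claim 11 give
$$\Big|\int w_I\tilde G\,d\sigma\Big|\lesssim\epsilon^{1/2}(1+R)^{2K}e^{\pi R/2}\phi=\epsilon^{1/2-\pi/8}(1+R)^{2K}\phi\lesssim\phi/R.\qquad\square$$

## D Proof of Theorem 5

We place the data on a sphere that has the two target means as antipodal points. This reduces the problem to one real variable.

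### D.1 Reduction to One Variable

A *profile* is a function
$$F(v)=f_b\big(p_1e^{v/2}+q_1e^{-v/2},\ \dots,\ p_je^{v/2}+q_je^{-v/2}\big),$$
where $j$ is arbitrary, $p_l,q_l\ge0$ and $p_l+q_l>0$. Let $T(v)=f_{b'}(e^{v/2},e^{-v/2})$, and note that $0<T\le1$.

**Claim 13.** *Let $\nu'\le2\nu$ be finitely supported nonnegative measures on $\mathbb R$ such that $|\int F\,d(\nu'-\nu)|\le\frac\epsilon2\int F\,d\nu$ for all profiles $F$. For every $L$, there are a set $X$, an $(L,m,\epsilon)$-coreset $S$ of $X$, and two means $C_0$ with*
$$\phi^{(m')}_X(C_0)=\int T\,d\nu,\qquad\phi^{(m')}_S(C_0)=\int T\,d\nu'.$$

*Proof.* Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. For $v$ in the support of $\nu$, put $y=e^v/(1+e^v)$ and $\kappa=\sqrt{y(1-y)}$. For $i\in[N]$, give the point $x_{v,i}=ye_0+\kappa e_i$ weight $\nu(v)/(N\kappa)$ in $X$ and weight $\nu'(v)/(N\kappa)$ in $S$. Its squared distances to $0$ and $e_0$ are $y=\kappa e^{v/2}$ and $1-y=\kappa e^{-v/2}$. So $C_0=(0,e_0)$ has the stated costs.

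Write a mean as $\mu=ae_0+z$ with $z\perp e_0$. Then $\|x_{v,i}-\mu\|^2=\ell-2\kappa z_i$, where
$$\ell=y\|\mu-e_0\|^2+(1-y)\|\mu\|^2=(y-a)^2+\kappa^2+\|z\|^2\ge2\kappa\|z\|.$$
Given $C$ with $|C|\le L$, let $\delta_i\le1$ be the maximum of $|z_i|/\|z\|$ over its means, reading $0/0$ as $0$. Then $\sum_i\delta_i^2\le L$, so the average of the $\delta_i$ is at most $\sqrt{L/N}$.

Let $F$ be the profile with the pairs $(p,q)=(\|\mu-e_0\|^2,\|\mu\|^2)$ for $\mu\in C$. Since $f_b$ is monotone and homogeneous, the cost of $x_{v,i}$ lies in $(1\pm\delta_i)\kappa F(v)$. Hence $\phi^{(m)}_X(C)\in(1\pm\sqrt{L/N})\int F\,d\nu$, and likewise for $S$ and $\nu'$. Choose $N$ large. $\square$

**Claim 14.** *For every profile $F$, the function $\log F$ is $\frac12$-Lipschitz on $\mathbb R$. Moreover, $F$ is holomorphic for $|\operatorname{Im}v|<\pi h$. If $|\operatorname{Im}v|\le s<\pi h$, then*
$$|F(v)|\le\cos(s/(2b))^{-b}\,e^{|\operatorname{Re}v|/2}F(0).$$

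*Proof.* The first statement follows from monotonicity and homogeneity. For the others, note that $w_l=p_le^{v/2}+q_le^{-v/2}$ is nonzero and has $|\arg w_l|\le s/2<\pi/2$. So $|\arg w_l^{-1/b}|\le s/(2b)<\pi/2$. Since $|w_l|\le(p_l+q_l)e^{|\operatorname{Re}v|/2}$, we get
$$\operatorname{Re}\sum_lw_l^{-1/b}\ge\cos(s/(2b))\,e^{-|\operatorname{Re}v|/(2b)}F(0)^{-1/b}>0.\qquad\square$$

### D.2 Proof of Part 1

If $b'\ge1$, then $\rho=1$, and it suffices to multiply all weights of a set by $1+\epsilon$. So let $0<b'<1$ and $r>\rho=b'/h$. Choose $s<\pi h$ with $\pi b'/s<r$.

Let $\nu$ be the standard Gaussian measure, and let $d\nu'=(1+\cos Rv)\,d\nu$. Shift the contour of $\int F(v)e^{iRv}d\nu$ to $\operatorname{Im}v=s$. By Claim 14, uniformly over all profiles,
$$\Big|\int F\,d(\nu'-\nu)\Big|\lesssim e^{-sR}F(0)\lesssim e^{-sR}\int F\,d\nu.$$
So the relative error is at most $\epsilon/4$ for some $R=s^{-1}\log(1/\epsilon)+O(1)$.

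On the other hand, $T(v)=(2\cosh(v/(2b')))^{-b'}$. Euler's beta integral gives its Fourier transform
$$\hat T(\xi)=\frac{b'}{\Gamma(b')}\,\big|\Gamma(b'/2+ib'\xi)\big|^2>0.$$
The Gaussian is its own Fourier transform up to a constant. Hence, by (2),
$$\int T\,d(\nu'-\nu)=\frac1{\sqrt{2\pi}}\int\hat T(R+\xi)\,d\nu(\xi)\gtrsim R^{-1}e^{-\pi b'R}.$$
For small $\epsilon$, this exceeds $2\epsilon^r\ge2\epsilon^r\int T\,d\nu$.

Finally, replace $\nu$ and $\nu'$ by Riemann sums on a sufficiently long and fine grid. These sums converge uniformly over the functions $F/F(0)$, which by Claim 14 are bounded by $e^{|v|/2}$ and locally equi-Lipschitz. Claim 13 completes the proof. $\square$

### D.3 Proof of Part 2

We use two classical theorems of Bernstein on uniform approximation on $[-1,1]$ by polynomials of degree at most $n$ (see [DeVore and Lorentz, 1993]). The best error for $|z|$ is $\Omega(1/n)$. The best error for a function that is holomorphic and bounded by $1$ on a fixed complex neighbourhood of $[-1,1]$ is $O(e^{-c_0n})$, where $c_0>0$ and the hidden constant depend only on the neighbourhood.

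By the first theorem and duality, there is a finitely supported signed measure $\zeta$ on $[-1,1]$ that has total variation $1$, annihilates all polynomials of degree at most $n$, and satisfies $\int|z|\,d\zeta\gtrsim1/n$.

Transport $\zeta$ to the variable $v$ by $z=\sinh(v/2)$. Put $\nu=|\zeta|$ and $\nu'=|\zeta|+\zeta$. The map $z\mapsto v$ sends a fixed complex neighbourhood of $[-1,1]$ holomorphically into a bounded part of the strip $|\operatorname{Im}v|\le\pi h/2$. So Claim 14 and the second theorem give, for all profiles,
$$\Big|\int F\,d\zeta\Big|\lesssim e^{-c_0n}F(0)\lesssim e^{-c_0n}\int F\,d\nu.$$
Thus the hypothesis of Claim 13 holds for some $n=\Theta(\log(1/\epsilon))$.

Here $T(v)=e^{-|v|/2}=\cosh(v/2)-|z|$, and $\cosh(v/2)$ is itself a profile. For small $\epsilon$, it follows that $|\int T\,d\zeta|\gtrsim1/n$, while $\int T\,d\nu\le1$. Claim 13 completes the proof. $\square$

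## E Proof of Theorem 7

Let $Q\ge2$ and $J\ge9LQ/\epsilon$ be integers. Both $X$ and $S$ contain the origin with weight $J$. In addition, $X$ contains the points $2^j$ with weight $4^{-j}$ for $1\le j\le QJ$. The set $S$ contains the points $2^j$ with weight $Q\,4^{-j}$ for $1\le j\le J$.

Let $|C|\le L$. Put $d=\operatorname{dist}(0,C)$ and $c_j=4^{-j}\operatorname{dist}(2^j,C)^2$. Then
$$1-\sum_{\mu\in C,\ 0<\mu<2^{j+1}}2\mu\,2^{-j}\ \le\ c_j\ \le\ (1+d\,2^{-j})^2.$$
Summed over $j$, each mean contributes at most $8$ to the deficit on the left. The total excess on the right is at most $2d+d^2/3\le1+2d^2$. Hence
$$\sum_j|c_j-1|\le9L(1+d^2)\qquad\text{and}\qquad\phi^{(1)}_X(C)\ge Jd^2+QJ-8L\ge J(1+d^2).$$
The difference $\phi^{(1)}_S(C)-\phi^{(1)}_X(C)$ is a linear combination of the $c_j$. Its coefficients sum to zero and have modulus at most $Q$. So its modulus is at most $9LQ(1+d^2)\le\epsilon\,\phi^{(1)}_X(C)$, and $S$ is an $(L,1,\epsilon)$-coreset.

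Now let $C$ consist of the origin and $K-1$ copies of $-2^J$. For fuzzifier $m'$, the weighted cost of $2^j$ in $X$ is
$$\big(1+(K-1)(1+2^{J-j})^{-2/b'}\big)^{-b'}.$$
This tends to $1$ as $J-j\to\infty$, and to $K^{-b'}$ as $j-J\to\infty$. Therefore
$$\lim_{J\to\infty}\frac{\phi^{(m')}_S(C)}{\phi^{(m')}_X(C)}=\frac{Q}{1+(Q-1)K^{-b'}}.$$
The right-hand side tends to $K^{b'}$ as $Q\to\infty$. Choose first $Q$ and then $J$ large enough. $\square$
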